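\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ts}{^{\sf T}}

\begin{document}

\title{A short proof of the penalized spline expansion in identifiable copula based additive sample selection models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{WM} stated a linear expansion and a pointwise mean squared error of order $n^{-(2p+2)/(2p+3)}$ for penalized splines of degree $p$ in a copula based generalized additive model with sample selection, the error being measured from the best spline approximation. We give a short proof of both conclusions, for any fixed number of covariates and with their orders of the number of knots and of the smoothing parameters. It needs no band matrices, induction over covariates, series inversion or third derivatives of the likelihood. We take $p\ge1$, a growing basis and continuously differentiable additive components. The six original assumptions do not suffice by themselves, and we add three: a bounded range of predictors with the truth in its interior, covariate densities bounded below, and identifiability with non-singular information. Examples show that none of the three can simply be deleted.

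\textbf{Key Words:} asymptotic expansion, copula, generalized additive model, mean squared error, penalized spline, sample selection.
\end{abstract}

\section{Introduction}

Sample selection is non-random when the chance of recording an outcome depends on that outcome even after covariates are taken into account. A regression fitted to the recorded values is then biased. The usual remedy is to model selection and outcome jointly, as \citet{Heckman} did under bivariate normality. \citet{Smith} replaced normality by a copula, and \citet{MR} represented covariate effects by penalized splines \citep{EM}. \citet{WM} combined these ideas for outcomes from an exponential family, and \citet{WMR} extended the model to location, scale and shape.

The main theorem of \citet{WM} expands the estimated predictor in terms of the penalized score and bounds its mean squared error at a point. Its proof follows the treatment of generalized regression by \citet{KKF} and \citet{YN}. The Hessian is computed explicitly, and the entries of its expectation are bounded. The entries of the inverse are bounded by induction over the covariates, using the band matrix theory of \citet{Demko}. Finally, the Taylor series of the score is inverted.

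Other approaches avoid such calculations. \citet{Stone}, \citet{Huang} and \citet{HS} obtain $L_2$ rates in probability for spline estimators when the log-likelihood is concave, which it need not be here. General expansions in growing dimension are due to \citet{HeShao} and, for quadratic penalties, \citet{Spokoiny}. The latter relies on chaining and on conditions that must be verified for each model. \citet{CFS} give uniform expansions for partitioning-based $M$-estimators.

Our purpose is to prove the theorem of \citet{WM} directly, for splines of degree $p\geq1$, a growing basis and continuously differentiable components. We supplement its assumptions by conditions on the parameter set, the design and identifiability; the statement fails if nothing of this kind is assumed. The proof rests on the fact that the number $K$ of knot intervals is $O(n^{1/5})$. In an orthonormal basis of the spline space, the expected Hessian can be handled in operator norm alone. Passing from a coefficient vector to a function value loses a factor $\sqrt K$, but $K$ is so small that a union bound linearizes the score with relative error $o(K^{-1/2})$. The same bound locates the global maximizer of the non-concave likelihood.

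The ingredients are known. The comparison of the supremum and $L_2$ norms of a spline is used as in \citet{Stone}, \citet{Newey} and \citet{Huang}. Using one bound on the centred gradient both to locate and to expand the estimator is the scheme of \citet{Spokoiny}. What we add is an elementary way of carrying it out in this model, with a remainder that is small in mean square. We import only basic properties of B-splines and Hoeffding's inequality for vectors.

Section \ref{model} recalls the model and Section \ref{estimation} defines the estimator. Section \ref{theory} contains the theorem and its proof, and Section \ref{discussion} examines the assumptions. Three lemmas are proved in the Appendix.

\section{Generalized additive sample selection model}\label{model}

\subsection{Random component}

The latent selection variable is $Y_1^*\sim N(\eta_1,1)$. The latent outcome $Y_2^*$ has Lebesgue density
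$$
f_2(y_2|\eta_2)=\exp\{y_2\eta_2-b(\eta_2)+c(y_2)\}
$$
and distribution function $v(y_2,\eta_2)$. They are joined by a copula $C_\theta(u,v)$. One observes $Y=(Y_1,Y_2)$, where $Y_1=\mathbf 1(Y_1^*>0)$ and $Y_2=Y_1Y_2^*$. With $t=(\eta_1,\eta_2,\theta)$, the log-density of $Y$ is
\begin{equation}\label{loglik}
l(y,t)=(1-y_1)\log\Phi(-\eta_1)+y_1\{\log f_2(y_2|\eta_2)+\log(1-z(y_2,t))\},
\end{equation}
where $z(y_2,t)=\partial_vC_\theta(\Phi(-\eta_1),v(y_2,\eta_2))$. We write $s=\nabla_tl$ for the score and $\dot s$ for the matrix of its partial derivatives in $t$. With $\E_r$ denoting expectation under the parameter $r$, put
$$
\In(r)=\E_r\,s(Y,r)s(Y,r)\ts,\qquad \KL(r,t)=\E_r\{l(Y,r)-l(Y,t)\}.
$$

\subsection{Systematic component}

The data are $n$ independent copies $(x_i,Y_i)$ of $(x,Y)$, where $x=(x^{(1)},x^{(2)})$ and the vectors $x^{(1)}\in\R^{D_1}$ and $x^{(2)}\in\R^{D_2}$ may share coordinates. Given $x$, the parameter of $Y$ is
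$$
t^*(x)=\big(\eta_1^*(x^{(1)}),\eta_2^*(x^{(2)}),\theta^*\big).
$$
Each of $\eta_1^*$ and $\eta_2^*$ is a sum of smooth functions of single coordinates. By smooth we mean continuously differentiable on $[0,1]$.

Each component is fitted by a combination of the B-splines $B_{-p+1},\dots,B_K$ of degree $p\ge1$. The knots are $0=\kappa_0<\dots<\kappa_K=1$, with $\kappa_k=0$ for $k<0$ and $\kappa_k=1$ for $k>K$, and $B_k$ is supported on $[\kappa_{k-1},\kappa_{k+p}]$. As in \citet{WM}, the basis grows with the sample: $K=K_n\to\infty$. Let $V$ be the space of functions $g(x)=(g_1(x^{(1)}),g_2(x^{(2)}),\theta)$ in which $g_1,g_2$ are additive splines and $\theta$ is a constant. Its dimension is $d=O(K)$.

\section{Some estimation details}\label{estimation}

The penalized log-likelihood of $g\in V$ is
$$
\ell_p=\sum_{i=1}^nl(Y_i,g(x_i))-\frac12\sum_{j=1}^{D_1}\lambda_j^{(1)}|\Delta_m\alpha_j|^2-\frac12\sum_{j=1}^{D_2}\lambda_j^{(2)}|\Delta_m\beta_j|^2 .
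$$
Here $\alpha_j$ and $\beta_j$ are the B-spline coefficient vectors of the components of $g_1$ and $g_2$, and $\Delta_m$ takes differences of a fixed order $m\ge1$. The smoothing parameters are non-random and non-negative, and $\lambda$ is the largest of them. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

Moving a constant between two components changes neither $g$ nor the penalty. So $\ell_p$ is a function on $V$, and we may choose coordinates freely. Put
$$
\|g\|^2=\frac1n\sum_{i=1}^n\E|g(x_i)|^2,\qquad \|g\|_\infty=\sup_x|g(x)|,
$$
and let the columns of the $3\times d$ matrix $Z(x)$ be an orthonormal basis of $V$ for $\|\cdot\|$, which is a norm under B2 below. Writing $Z_i=Z(x_i)$, we have
$$
g=Z\delta,\qquad \|Z\delta\|=|\delta|,\qquad \ell_p(\delta)=\sum_{i=1}^nl(Y_i,Z_i\delta)-\tfrac12\delta\ts Q\delta ,
$$
with $Q$ positive semi-definite.

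Let $T$ be a fixed product of three compact intervals of parameter values, the second lying in the interior of the natural parameter space. Let
$$
\D=\{\delta\in\R^d: Z(x)\delta\in T\text{ for all }x\},
$$
which is compact and convex. The estimator $\hat\delta$ is any measurable global maximizer of $\ell_p$ on $\D$. The target $\delta^0$ is a maximizer on $\D$ of the expected unpenalized log-likelihood, that is, a minimizer of
$$
L(\delta)=\sum_{i=1}^n\E\,\KL(t^*(x_i),Z_i\delta).
$$
For either equation, let ${\bf X}(x)$ be the corresponding row of $Z(x)$, and put $\hat\eta(x)={\bf X}(x)\hat\delta$ and $\eta^0(x)={\bf X}(x)\delta^0$.

\section{Asymptotic theory}\label{theory}

The score and its mean are $G(\delta)=\sum_iZ_i\ts s(Y_i,Z_i\delta)$ and $\bar G(\delta)=\E G(\delta)=-\nabla L(\delta)$. The expected Hessian, its penalized version and the penalized score at $\delta^0$ are
$$
F=\sum_{i=1}^n\E\,Z_i\ts\dot s(Y_i,Z_i\delta^0)Z_i,\qquad F_p=F-Q,\qquad G_p=G(\delta^0)-Q\delta^0 .
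$$
Throughout, $n$ is large. The symbols $\lesssim$, $\asymp$, $O$ and $o$ stand for non-random bounds, uniform in $x$, $y$ and the parameters.

The assumptions of \citet{WM} are the following; we need A1 and A2 only for parameters in $T$.
\begin{description}
\item[A1.] $C_\theta(u,v)$ has bounded partial derivatives in $(u,v,\theta)$ of every order at most three.
\item[A2.] $\sup z(y_2,t)<1$.
\item[A3.] $\lambda=O(n^{2/(2p+3)})$.
\item[A4.] $x^{(1)}\in[0,1]^{D_1}$ and $x^{(2)}\in[0,1]^{D_2}$.
\item[A5.] $\kappa_k=k/K$ for $0\le k\le K$, and $K=O(n^{1/(2p+3)})$.
\item[A6.] $(D_1+D_2)(K+p)<n$.
\end{description}
We add three conditions, for reasons given in Section \ref{discussion}.
\begin{description}
\item[B1.] Maximization is over $\D$, and $t^*(x)$ is interior to $T$ for every $x$.
\item[B2.] Each of $x^{(1)}$ and $x^{(2)}$ has a density bounded away from zero on its cube.
\item[B3.] Distinct $t\in T$ give distinct laws of $Y$, and the $3\times3$ matrix $\In(t)$ is non-singular on $T$.
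\end{description}

\noindent
{\bf Theorem.} {\it Let $p\ge1$, let $K\to\infty$, and let the additive components be continuously differentiable. Under A1--A6 and B1--B3, the matrix $F_p$ is invertible for large $n$, and
\begin{equation}\label{expansion}
\hat\eta(x)-\eta^0(x)=-{\bf X}(x)F_p^{-1}G_p+R_n(x),\qquad \E\sup_xR_n(x)^2=o(K/n).
\end{equation}
Moreover,}
\begin{equation}\label{mse}
\sup_x\E\big(\hat\eta(x)-\eta^0(x)\big)^2=O(K/n)=O\big(n^{-(2p+2)/(2p+3)}\big).
\end{equation}

The leading term does not depend on the coordinates. In the redundant B-spline coordinates it equals ${\bf X}(x)w$ for any solution $w$ of $F_pw=G_p$. Its minus sign is absent from the statement in \citet{WM} but present in their proof.

Since $p\ge1$, A3 and A5 give
$$
K\lesssim n^{1/5},\qquad \lambda\lesssim n^{2/5},
$$
which we use freely. We need one lemma about a single observation, one about splines and one about sampling error. Their proofs are in Appendix \ref{proofs}.

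\medskip\noindent
{\bf Lemma 1.} Let $\mu_r(t)=\E_rs(Y,t)$ and $W_r(t)=\E_r\dot s(Y,t)$. For $r,t,t'\in T$:
\begin{itemize}
\item[(a)] $|s(y,t)|\lesssim1+|y_2|$, \ $|s(y,t')-s(y,t)|\lesssim|t'-t|$ \ and \ $\E_rY_2^8\lesssim1$;
\item[(b)] if $t$ and $t'$ are within distance $\rho$ of $r$, then
$$
|W_r(t)+\In(r)|\lesssim\rho,\qquad |\mu_r(t')-\mu_r(t)-W_r(t)(t'-t)|\lesssim\rho\,|t'-t|;
$$
\item[(c)] the eigenvalues of $\In(r)$ are $\asymp1$, and $\KL(r,t)\asymp|t-r|^2$. Hence $L(\delta)\asymp n\|Z\delta-t^*\|^2$ on $\D$.
\end{itemize}

\noindent
{\bf Lemma 2.} We have $\sup_x|Z(x)|\lesssim\sqrt K$, and
$$
L(\delta^0)=o(n/K^2),\qquad \|Z\delta^0-t^*\|_\infty=o(K^{-1/2}),\qquad \bar G(\delta^0)=0,\qquad |Q\delta^0|\lesssim\lambda .
$$

\noindent
{\bf Lemma 3.} We have $\E|G_p|^8\lesssim(nK)^4$. With $U(\delta)=G(\delta)-G(\delta^0)-\bar G(\delta)$, the event
$$
\Omega_n=\big\{|G_p|\le n^{3/4}\ \text{ and }\ |U(\delta)|\le n^{5/6}|\delta-\delta^0|+1\text{ for all }\delta\in\D\big\}
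$$
satisfies $\Pp(\Omega_n^c)\lesssim n^{-6/5}$.

\bigskip\noindent
{\bf Proof of Theorem.}
By Lemmas 1(b) and 2, the conditional mean of $-\dot s(Y_i,Z_i\delta^0)$ given $x_i$ is $\In(t^*(x_i))+o(1)$. By Lemma 1(c), every $e\in\R^d$ therefore satisfies $-e\ts F_pe\gtrsim\sum_i\E|Z_ie|^2=n|e|^2$. So $F_p$ is invertible, and
\begin{equation}\label{inverse}
|F_p^{-1}|\lesssim1/n .
\end{equation}

{\it Location of the maximizer.} Put $h=\hat\delta-\delta^0$ and work on $\Omega_n$. Integrating the gradient of $\ell_p$ from $\delta^0$ to $\hat\delta$ gives
$$
0\le\ell_p(\hat\delta)-\ell_p(\delta^0)=h\ts G_p-\tfrac12h\ts Qh+\int_0^1h\ts U(\delta^0+wh)\,dw+L(\delta^0)-L(\hat\delta).
$$
This bounds $L(\hat\delta)$. With the triangle inequality and Lemmas 1(c) and 2, we get
$$
n|h|^2\lesssim L(\hat\delta)+L(\delta^0)\le o(n/K^2)+(n^{3/4}+1)|h|+n^{5/6}|h|^2 .
$$
Since $n^{-1/4}=o(1/K)$, it follows that $|h|=o(1/K)$. By Lemma 2, both $Z\hat\delta$ and $Z\delta^0$ are then uniformly within some $\rho_n=o(K^{-1/2})$ of $t^*$. In particular, by B1, $\hat\delta$ is interior to $\D$.

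{\it Expansion.} Still on $\Omega_n$, the gradient of $\ell_p$ thus vanishes at $\hat\delta$:
\begin{equation}\label{score}
0=G_p+F_ph+U(\hat\delta)+\{\bar G(\hat\delta)-Fh\}.
\end{equation}
Take a fixed $\delta$ with $\|Z\delta-t^*\|_\infty\le\rho_n$ and a unit vector $e$. As $\bar G(\delta^0)=0$, Lemma 1(b) and the Cauchy--Schwarz inequality give
$$
\big|e\ts\{\bar G(\delta)-F(\delta-\delta^0)\}\big|\lesssim\rho_n\sum_i\E|Z_ie|\,|Z_i(\delta-\delta^0)|\le n\rho_n|\delta-\delta^0| .
$$
This bound is non-random, so it applies at $\hat\delta$. Now (\ref{inverse}) and (\ref{score}) yield
$$
|h+F_p^{-1}G_p|\lesssim(\rho_n+n^{-1/6})|h|+1/n .
$$
The factor in front of $|h|$ is $o(K^{-1/2})$. Hence $|h|\lesssim(|G_p|+1)/n$, and $R_n(x)={\bf X}(x)(h+F_p^{-1}G_p)$ satisfies
$$
\|R_n\|_\infty\le o(1)\,|G_p|/n+O(\sqrt K/n)\qquad\text{on }\Omega_n .
$$
Off $\Omega_n$ we have $\|R_n\|_\infty\lesssim1+\sqrt K|G_p|/n$, because $T$ is bounded. By Lemma 3 and the Cauchy--Schwarz inequality,
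$$
\E\|R_n\|_\infty^2\lesssim o(K/n)+\Pp(\Omega_n^c)+\frac{K^2}{n}\,\Pp(\Omega_n^c)^{1/2}=o(K/n),
$$
which is (\ref{expansion}).

{\it Mean squared error.} The non-random vector $a$ defined by $a\ts={\bf X}(x)F_p^{-1}$ has length $O(\sqrt K/n)$. The score $G(\delta^0)$ has mean zero and independent summands, so Lemmas 1(a) and 2 give
$$
\E(a\ts G_p)^2={\rm Var}\{a\ts G(\delta^0)\}+(a\ts Q\delta^0)^2\lesssim\sum_i\E|Z_ia|^2+\lambda^2|a|^2=(n+\lambda^2)|a|^2\lesssim K/n .
$$
Together with (\ref{expansion}), this proves (\ref{mse}). \hfill$\square$

\bigskip\noindent
{\bf Remark.} The proofs never use that the $x_i$ are identically distributed, and they use B2 only through the inequality $\int g^2\lesssim\|g\|^2$ for additive splines $g$. So the theorem also holds for fixed designs that satisfy this inequality. Under B2 almost every sequence of covariates eventually does. Indeed, each entry of $n^{-1}\sum_iZ_i\ts Z_i-I_d$ is an average of independent centred variables of size $O(K)$. By Hoeffding's inequality, the probability that some entry exceeds $1/(2d)$ in absolute value is at most $2d^2\exp(-c_1n/K^4)$ with $c_1>0$. This is summable, so almost surely the empirical and theoretical norms are eventually comparable on $V$. The theorem therefore also holds almost surely when all expectations, including those defining $\delta^0$ and $F_p$, are conditional on the covariates.

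\section{Discussion}\label{discussion}

We have obtained both conclusions of \citet{WM} from one operator norm bound and one union bound. Conditions B1--B3 are not in their list. We do not claim that they are the weakest possible, but none can simply be deleted.

\begin{itemize}
\item Without B1 the mean squared error is undefined. With positive probability no unit is selected. Then $\ell_p<0$ everywhere, while $\ell_p\to0$ along constant predictors with $\eta_1\to-\infty$, so there is no unrestricted maximizer. A restriction is already implicit in A2, since $\int_0^1\partial_vC_\theta(u,v)\,dv=u$ forces $\sup_{y_2}z\ge\Phi(-\eta_1)$. The proof shows that the constraint is active with probability only $O(n^{-6/5})$.

\item Without B2 a covariate may avoid an interval. If $\lambda=0$ and $K$ is large, the data then carry no information about the spline at the midpoint of that interval.

\item Without B3 the bound (\ref{mse}) is false. Take $f_2(y|\eta_2)\propto e^{y\eta_2}$ on $[0,1]$, a small $\varepsilon>0$, and
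$$
C_\theta(u,v)=uv+2\theta u(1-u)\int_0^v\{1-f_2(w|\varepsilon)\}\,dw,\qquad|\theta|\le2 .
$$
This is a smooth copula with density close to one, so A1 and A2 hold on $T$. The constant parameters $(0,0,1)$ and $(0,\varepsilon,0)$ both give selection probability $1/2$ and selected outcomes with density $f_2(\cdot|\varepsilon)$. If either is true, both qualify as $\delta^0$, and no estimator of $\eta_2$ converges to both $0$ and $\varepsilon$.

\item Given A1 and A2, condition B3 is automatic if the outcome has unbounded support, as in the normal and gamma cases, and $\partial_\theta C_\theta>0$ on $(0,1)^2$. Suppose that $t$ and $t'$ give the same law. The selection probability gives $\eta_1=\eta_1'$. By A2, $(\eta_2-\eta_2')y_2$ is bounded on the support, so $\eta_2=\eta_2'$. Integrating $z$ over $v$ gives $\theta=\theta'$. The same three steps show that the coordinates of $s$ are linearly independent, since for selected units only the second is unbounded. The FGM and AMH copulae, with $\theta$ in a compact subinterval of $(-1,1)$, are examples.
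\end{itemize}

We have not treated step functions ($p=0$) or data-driven smoothing parameters. We have also kept A1 and A2, which exclude, for instance, the normal copula with non-zero correlation. Replacing them by moment conditions would be a useful next step.

\appendix
\section{Proofs of Lemmas}\label{proofs}

{\bf Proof of Lemma 1.}
(a) The first two derivatives of $v(y_2,\eta_2)$ in $\eta_2$ are
$$
\int_{-\infty}^{y_2}(w-b')f_2(w|\eta_2)\,dw\qquad\text{and}\qquad\int_{-\infty}^{y_2}\{(w-b')^2-b''\}f_2(w|\eta_2)\,dw ,
$$
which are bounded by $\sqrt{b''}$ and $2b''$. Each coordinate of $t$ enters only one argument of $\partial_vC_\theta(u,v)$. So, by A1, A2 and the chain rule, $\log(1-z)$ has bounded first and second partial derivatives on $T$. By (\ref{loglik}), $|s|\lesssim1+|y_2|$ and $|\dot s|\lesssim1$, and hence $s$ is Lipschitz in $t$.

If $\eta_\pm$ are the extreme values of $\eta_2$ in $T$, then $f_2(\cdot|\eta_2)\lesssim f_2(\cdot|\eta_-)+f_2(\cdot|\eta_+)$. Thus all the densities $q_t=e^{l(\cdot,t)}$ lie below one function with finite moments of every order. This completes (a) and justifies differentiation under the integral sign.

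(b) Since $\nabla_tq_t=sq_t$, we have $\int(1+y_2^2)|q_t-q_r|\lesssim|t-r|$. With (a), this gives
$$
|\In(t)-\In(r)|+|W_r(t)-W_t(t)|\lesssim|t-r| .
$$
Differentiating $\int q_t=1$ twice gives $\mu_t(t)=0$ and $W_t(t)=-\In(t)$, and the first bound follows. For the second, move from $t$ to $t'$ one coordinate at a time. Along this path the matrix $W_r$ of partial derivatives of $\mu_r$ equals $-\In(r)+O(\rho)=W_r(t)+O(\rho)$, and the mean value theorem applies.

(c) The matrix $\In$ is continuous and positive definite on the compact set $T$, which gives the first claim. As $\nabla_t\KL(r,t)=-\mu_r(t)$, part (b) gives
$$
\KL(r,t)=\tfrac12(t-r)\ts\In(r)(t-r)+O(|t-r|^3).
$$
Hence $\KL(r,t)\asymp|t-r|^2$ for $|t-r|\le\varepsilon$, with some fixed $\varepsilon>0$. On the compact set where $|t-r|\ge\varepsilon$, the function $\KL$ is continuous and, by B3, positive. \hfill$\square$

\bigskip\noindent
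{\bf Proof of Lemma 2.}
We use the following properties of B-splines \citep[Chapters IX and XI]{deBoor}. On each knot interval, the $p+1$ non-zero B-splines are linearly independent polynomials. Moreover,
\begin{equation}\label{reproduce}
B_k\ge0,\qquad\sum_kB_k(w)=1,\qquad\sum_k\xi_kB_k(w)=w,\qquad\text{where }\xi_k=\frac{\kappa_k+\dots+\kappa_{k+p-1}}{p}.
\end{equation}

When a knot interval is rescaled to $[0,1]$, its $p+1$ polynomials come from a finite list that does not depend on $K$. Equivalence of norms on each interval, followed by summation, gives $\sum_k\gamma_k^2\lesssim K\int_0^1(\sum_k\gamma_kB_k)^2$ for all coefficients $\gamma_k$. Write a scalar additive spline as $g=\sum_j\psi_j(x_j)$ with $\int\psi_j=0$ for $j\ge2$. Its components are then orthogonal on the cube, so by B2 its full coefficient vector $\gamma$ satisfies
$$
|\gamma|^2\lesssim K\sum_j\int\psi_j^2=K\int g^2\lesssim K\|g\|^2 .
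$$
Since $|g(x)|\lesssim|\gamma|$ and $|\Delta_m|\le2^m$, we obtain $|Z(x)|\lesssim\sqrt K$ and $|Q|\lesssim\lambda K$.

Define $\delta^\dagger$ by keeping $\theta^*$ and replacing each true component $\psi$ by Schoenberg's spline $\sum_k\psi(\xi_k)B_k$. By (\ref{reproduce}), the error at $w$ is
$$
\sum_k\{\psi(\xi_k)-\psi(w)-\psi'(w)(\xi_k-w)\}B_k(w)=o(1/K),
$$
because $\psi'$ is uniformly continuous and $|\xi_k-w|\le(p+1)/K$ whenever $B_k(w)\neq0$. Thus $\|Z\delta^\dagger-t^*\|_\infty=o(1/K)$, and $\delta^\dagger\in\D$ by B1. Consecutive coefficients $\psi(\xi_k)$ differ by $O(1/K)$, so $(\delta^\dagger)\ts Q\delta^\dagger\lesssim\lambda/K$.

By Lemma 1(c), $L(\delta^0)\le L(\delta^\dagger)=o(n/K^2)$, and therefore $|\delta^0-\delta^\dagger|=o(1/K)$. The bound on $|Z(x)|$ now gives $\|Z\delta^0-t^*\|_\infty=o(K^{-1/2})$. So $\delta^0$ is interior to $\D$, and $\bar G(\delta^0)=0$. Finally,
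$$
|Q\delta^0|\le|Q|\,|\delta^0-\delta^\dagger|+|Q|^{1/2}\{(\delta^\dagger)\ts Q\delta^\dagger\}^{1/2}\lesssim\lambda .\eqno\square
$$

\medskip\noindent
{\bf Proof of Lemma 3.}
By Lemmas 1(a) and 2, $G(\delta^0)=\sum_i\zeta_i$, where the $\zeta_i$ are independent and centred with $\E|\zeta_i|^8\lesssim K^4$. Expand $(\sum_{i,j}\zeta_i\ts\zeta_j)^4$. Terms in which some index occurs only once have mean zero. There are $O(n^4)$ others, each with mean $O(K^4)$ by H\"older's inequality. As $|Q\delta^0|\lesssim\sqrt n$, we get $\E|G_p|^8\lesssim(nK)^4$. By Markov's inequality,
$$
\Pp(|G_p|>n^{3/4})\lesssim K^4/n^2\lesssim n^{-6/5}.
$$

For $U$ we use Hoeffding's inequality for vectors \citep[Theorem 3.5]{Pinelis}: a sum $S$ of $n$ independent centred vectors in a Euclidean space, each of length at most $M$, satisfies $\Pp(|S|\ge\varepsilon)\le2\exp\{-\varepsilon^2/(2nM^2)\}$ for all $\varepsilon>0$. By Lemmas 1(a) and 2, the map $\delta\mapsto Z_i\ts s(Y_i,Z_i\delta)$ has Lipschitz constant $O(K)$. So $U(\delta)$ is such a sum with $M\lesssim K|\delta-\delta^0|$, and for each $\delta\in\D$,
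$$
\Pp\big(|U(\delta)|>n^{5/6}|\delta-\delta^0|\big)\le2\exp(-c_2n^{2/3}/K^2)\le2\exp(-c_3n^{4/15}),
$$
with constants $c_2,c_3>0$. The set $\D$ has bounded diameter and dimension $O(K)$, so it contains an $n^{-2}$-net of at most $\exp\{O(n^{1/5}\log n)\}$ points. Since $1/5<4/15$, the inequality $|U(\delta)|\le n^{5/6}|\delta-\delta^0|$ holds on the whole net outside an event of probability $o(n^{-6/5})$. Both of its sides have Lipschitz constant $O(nK)$. Passing from the net to $\D$ therefore adds $O(K/n)$, which is at most $1$ for large $n$. \hfill$\square$

\end{document}
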